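\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\EE{{\mathcal E}}
\def\TT{{\mathcal T}}
\def\e{{\varepsilon}}
\def\p{{\varphi}}
\def\dd{{\,\rm d}}
\def\nn{{\mathbf n}}
\DeclareMathOperator{\capa}{cap}

\title[Small deviations of cover times]{Small deviations of cover times and majorizing measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the probability that a finite irreducible reversible Markov chain, run in continuous time, visits all its states and returns to its starting point by time $t$. The logarithm of this probability is described by a variational formula involving small deviations of Gaussian free fields. The formula holds for every such chain and every $t$, up to a factor $1+\delta$ in time and up to constants depending only on $\delta$ in the exponent. For simple random walk on a connected graph, and $t$ at least a universal multiple of the number of edges, we deduce a majorizing measure formula, valid up to universal constants in time and in the exponent. This extends the theorem of Ding, Lee and Peres from the mean of the cover time to its lower tail. We apply the results to transitive chains and to graphs of polynomial growth in the resistance metric.
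\end{abstract}

\maketitle

\noindent{\small{\bf 2020 AMS Mathematical Subject Classification}: Primary 60G15, 60J27; Secondary 60F10, 05C81.}

\noindent{\small{\bf Keywords and phrases}: small deviations, majorizing measures, cover times, Gaussian free field, effective resistance.}

\section{Introduction--Preliminaries}

Let $\{X(x),x\in V\}$ be a centered Gaussian process on a finite set, and let $B(x,r)$ be the closed balls of the metric $d(x,y)=\|X(x)-X(y)\|_2$. For a positive measure $\mu$ on $V$, put
$$I_\mu(x)=\int_0^\infty\Big(\log_+\frac1{\mu(B(x,r))}\Big)^{1/2}\dd r .$$
By Talagrand's theorem \cite{T3}, $\E\max X$ has the order of $\min_\mu\max_xI_\mu(x)$, the minimum being taken over probability measures. For small deviations, chaining combined with the Khatri--\v Sid\'ak inequality gives lower bounds. These were expressed with entropy numbers in \cite{T1,AL}, and with majorizing measures by Weber \cite{W}, who applied his bound to independent sequences and ultrametric processes. Weber also constructed processes with entropy numbers of the same order and very different small deviations. The general two-sided estimates of Kuelbs and Li \cite{KL} and of Mourtada \cite{M} require the geometry of the whole convex hull of the process. For sums indexed by trees, see \cite{LL}.

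The two classes treated in \cite{W} are Gaussian free fields, of a star and of a tree. For free fields, majorizing measures have a second meaning. Ding, Lee and Peres \cite{DLP} proved that the mean cover time of a graph $(V,E)$ with free field $\eta$ has the order of $|E|(\E\max\eta)^2$. Ding \cite{D} and Zhai \cite{Z} showed that the two quantities are asymptotically equal when hitting times are negligible. It is natural to ask whether small deviations of $\eta$ describe, in the same generality, the probability of covering the graph too early.

The concentration inequality of \cite{Z} gives for this probability an exponent of order at most $\log|V|$, whereas the true exponent is often a power of $|V|$. That power was found for the planar torus by Comets, Gallesco, Popov and Vachkovskaia \cite{CGPV}; for tori of higher dimension, see Li, Shi and Xu \cite{LSX}. Related lattice problems for the free field and for interlacements are studied in \cite{LS}. For arbitrary graphs, Dubroff and Kahn \cite{DK}, after Benjamini, Gurel-Gurevich and Morris \cite{BGM}, proved that covering in linear time is exponentially unlikely.

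We answer the question with constants which do not depend on the number of states. Let $\tau$ be the time needed to visit all vertices and come back. For simple random walk on a connected graph, and $t$ larger than a universal multiple of $|E|$, we show that $1-\log\P\{\tau\le t\}$ is equivalent to
$$\inf\Big\{\mu(V)+\sum_{xy\in E}\big(\p(x)-\p(y)\big)^2\ :\ \p\ge I_\mu,\ \ \sum_x\deg(x)\p(x)^2\le t\Big\},$$
up to universal factors in $t$ and in the value. Here $d^2$ is the effective resistance, and $\mu$ is no longer a probability measure: its mass is part of the exponent. Taking $\mu(V)=1$ and $\p$ constant, one recognizes the time scale of \cite{DLP}. This formula is derived from a Gaussian one, which holds for all finite reversible chains in continuous time and all $t$, and which loses only a factor $1+\delta$ in $t$. We do not identify the exact constant in the exponent.

Both theorems are stated in Section \ref{main}. In Section \ref{mm} we prove the converse to the majorizing measure bound that we need for free fields. Sections \ref{upper} and \ref{lower} contain the upper and the lower bound for $\P\{\tau\le t\}$. Two classes of examples are treated in Section \ref{ex}.

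\smallskip\noindent{\bf Notation and convention.} We write $L$ for a universal constant, which may change at each occurrence, and $g,g_1,g_2,\dots$ for standard Gaussian variables, independent of each other and of everything else. Inequalities between functions hold at every point. Functions are identified with measures and with diagonal matrices, and $\|f\|_m^2=\sum_xm(x)f(x)^2$.

A {\it network} is a finite set $V$, $|V|\ge2$, with a root $o$ and symmetric conductances $c(x,y)\ge0$, $x\ne y$, whose support is a connected graph. We put $c(x)=\sum_yc(x,y)$ and
$$\Delta f(x)=\sum_yc(x,y)\big(f(x)-f(y)\big),\qquad \EE(f)=\langle f,\Delta f\rangle .$$
A Gaussian vector has {\it precision} $Q$ if its density is proportional to $e^{-Q/2}$. The conditional law of its coordinates in $A$, given those in a disjoint set $A'$, then has, after centering, the precision
\begin{equation}\label{cond}
u\mapsto\min\{Q(f):f=u\hbox{ on }A,\ f=0\hbox{ on }A'\}.
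\end{equation}
The free field $\eta$ has precision $\EE$ on $\{f:f(o)=0\}$. From now on $d$ is its metric, so that $d^2$ is the effective resistance and $|f(x)-f(y)|\le d(x,y)\EE(f)^{1/2}$. We put
$$\Phi(\e)=-\log\P\{|\eta|\le\e\}.$$
For a nonzero function $\beta\ge0$, let $Z_\beta$ have precision $\EE+\|\cdot\|_\beta^2$ on $\R^V$. Its metric is at most $d$, and $\E Z_\beta(x)^2\le1/\beta(x)$. Let $\TT(c)$ be the sum, over spanning trees, of the products of their conductances. By the matrix-tree theorem, this is the determinant of the precision of $\eta$.

\smallskip\noindent{\bf Known results to be used.} Anderson's inequality says that the Gaussian measure of a symmetric convex set does not increase when a centered law is shifted or its covariance is enlarged. The correlation inequality says that
\begin{equation}\label{nt}
\int f_1f_2\dd\gamma\ge\int f_1\dd\gamma\int f_2\dd\gamma
\end{equation}
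if $\gamma$ is a nondegenerate centered Gaussian measure and $f_1,f_2\ge0$ are log-concave with $\int zf_i(z)\dd\gamma(z)=0$. For indicators of symmetric convex sets this is Royen's theorem \cite{R}, which contains the Khatri--\v Sid\'ak inequality. The general form is due to Nakamura and Tsuji (\cite{NT}, Theorem 2.4 for the datum of \S2.2, with Lemma 2.6). The majorizing measure theorem will be used in the following form (\cite{T3}, Theorem 2.10.1 and \S3.3): if $\nu$ is a probability measure with support $A$, then
\begin{equation}\label{mmt}
\min_AI_\nu\le L\,\E\max_A\eta .
\end{equation}

For network theory we refer to \cite{LP}. Given $S\subset V$, the energy of the harmonic extension of a function on $S$ is the energy of a reduced network $\tilde c$ on $S$, with the same effective resistances. Let $h_s$ be the harmonic extension of the indicator of $s\in S$. Then $h_s\ge0$, $\sum_sh_s=1$, and $\EE(h_s)=\tilde c(s)$. Foster's identity $\sum_{s,s'}\tilde c(s,s')d(s,s')^2=2(|S|-1)$ shows that, if $r_s\le d(s,s')$ for all $s'\ne s$,
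\begin{equation}\label{foster}
\sum_{s\in S}r_s^2\,\EE(h_s)\le2(|S|-1).
\end{equation}

Given a function $m>0$, the {\it walk} starts from $o$ and jumps from $x$ to $y$ at rate $c(x,y)/m(x)$. Every finite irreducible reversible chain is of this form. The local time $\ell_t(x)$ is the time spent at $x$ before $t$, divided by $m(x)$. Each visit to $x$ adds to it an exponential variable of rate $c(x)$, whatever $m$ is. Let $\sigma$ be the time at which $\ell_t(o)$ exceeds $a>0$. The Ray--Knight theorem of \cite{EKMRS} states that, for $\eta$ independent of the walk,
\begin{equation}\label{rk}
\ell_\sigma+\tfrac12\eta^2\ \hbox{ has the same law as }\ \tfrac12(\eta+\sqrt{2a})^2 .
\end{equation}
Zhai (\cite{Z}, Theorem 3.1; see also Lupu \cite{Lu}) proved that the vector $\sqrt{2\ell_\sigma}$ is stochastically dominated by $(\eta+\sqrt{2a})_+$. In particular,
\begin{equation}\label{zhai}
\P\{\ell_\sigma>0\}\le\P\{\eta+\sqrt{2a}>0\}.
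\end{equation}

\section{Two-Sided Estimates for Cover Times}\label{main}

Let $\tau$ be the first time at which the walk is at $o$ and has visited every vertex. Put
$$H(t)=1-\log\P\{\tau\le t\}.$$
In order to cover early, the walk may first change the proportions of time it spends in the various parts of the network. This leads to the {\it tilted network}
$$c^\p(x,y)=c(x,y)\p(x)\p(y),\qquad \p>0 .$$
A superscript $\p$ will always refer to this network. Define
$$J(t)=1+\inf\big\{\EE(\p)-\log\P\{|\eta^\p|\le1\}\ :\ \p>0,\ \|\p\|_m^2\le2t\big\}.$$

\begin{theorem}\label{th1}
For every network, every $m>0$, every $t>0$ and every $0<\delta\le1$,
$$J\big((1+\delta)t\big)\le L\delta^{-2}H(t),\qquad H\big((1+\delta)t\big)\le e^{L/\delta^3}J(t).$$
\end{theorem}

The second formula involves only the original network. Let $c_*$ be the smallest nonzero conductance, and put
$$K(t)=\inf\big\{\mu(V)+\EE(\p)\ :\ \p\ge I_\mu,\ \|\p\|_m^2\le t\big\},$$
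where $\mu$ runs over all positive measures. As $I_\mu$ is infinite when $\mu(V)<1$, and vanishes for the counting measure, we have $1\le K\le|V|$.

\begin{theorem}\label{th2}
For every network and every $m>0$,
$$K(Lt)\le L\,H(t)\quad(t>0),\qquad H(Lt)\le L\,K(t)\quad(t\ge m(V)/c_*).$$
\end{theorem}

Some restriction on $t$ is necessary in the last inequality, because $H(t)\to\infty$ as $t\to0$. For simple random walk, $c_*=1$ and $m(V)=2|E|$.

\begin{remark}
a) In Theorem \ref{th2}, one may replace $\P\{\tau\le t\}$ by the smallest probability $q(t)$, over starting points, of visiting all vertices by time $t$. Indeed the strong Markov property gives $\P\{\tau\le2t\}\ge q(t)^2$ and $q(2t)\ge\P\{\tau\le t\}^2$.

b) For simple random walk, Theorem \ref{th2} also holds for the number $\tau'$ of jumps up to time $\tau$. We have $\P\{\tau\le2t\}\ge\frac12\P\{\tau'\le t\}$, and $\P\{\tau'\le\lambda t\}\ge\P\{\tau\le t\}-e^{-\lambda t}$ for $\lambda\ge e^2$. The last term is harmless for a large universal $\lambda$, since $H(t)\le L|V|\le Lt$ when $t\ge L|E|$.
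\end{remark}

We shall work with the Laplace transform of $\tau$, on which tilting acts as a Doob transform. For $\kappa>0$, write $\EE_\kappa=\EE+\kappa\|\cdot\|_m^2$. Call $\p>0$ {\it excessive} if $(\Delta+\kappa m)\p\ge0$.

\begin{lemma}\label{tilt}
a) Let $\p$ be excessive and $\beta=\p\cdot(\Delta+\kappa m)\p$. Then $\beta(V)=\EE_\kappa(\p)$,
$$\EE_\kappa(\p u)=\EE^\p(u)+\|u\|_\beta^2\quad(u\in\R^V),\qquad \E e^{-\kappa\tau}=\E^\p e^{-\langle\beta,\ell_\tau\rangle}.$$

b) Every $\p>0$ has an excessive majorant $\psi$ with $\EE_\kappa(\psi)\le\EE_\kappa(\p)$.
\end{lemma}

\begin{proof}
The matrices of the two quadratic forms have the same off-diagonal entries $-c^\p(x,y)$ and the same row sums $\beta(x)$, so they are equal. In particular $c^\p(x)+\beta(x)=\p(x)^2(c(x)+\kappa m(x))$. In any network, and for any $\beta\ge0$,
\begin{equation}\label{paths}
\E e^{-\langle\beta,\ell_\tau\rangle}=\sum\ \prod_{i<j}\frac{c(x_i,x_{i+1})}{c(x_i)+\beta(x_i)},
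\end{equation}
the sum being over the possible sequences $o=x_0,\dots,x_j=o$ of positions up to time $\tau$. Apply this to $(c,\kappa m)$ and to $(c^\p,\beta)$. The factors $\p$ cancel along a closed path, which proves a). For b), minimize $\EE_\kappa$ over $\{\psi\ge\p\}$. At the minimum, all partial derivatives are nonnegative.
\end{proof}

\section{Free Fields and Majorizing Measures of Large Mass}\label{mm}

The next theorem is used in both halves of the paper. Part b) is a chaining bound of the kind considered in \cite{W}, and part a) is its converse. Notice that $I_\mu$ is computed with the metric $d$, which does not depend on $\beta$.

\begin{theorem}\label{key}
Let $\p>0$ and $n\ge1$.

a) Assume that $\|\p\|_\beta^2\le n$ and $\P\{|Z_\beta|\le\p\}\ge e^{-n}$ for some $\beta$. Then there is a measure $\mu$ with $\mu(V)\le Ln$ and $I_\mu\le L\p$.

b) Assume that $\mu(V)\le n$ and $I_\mu\le\p$. Then there is $\beta_0$ with $\|\p\|_{\beta_0}^2\le Ln$, such that $\P\{|Z_\beta|\le L\p\}\ge e^{-Ln}$ for all $\beta\ge\beta_0$.
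\end{theorem}

The proof rests on three lemmas. The first one says that separated balls contribute independently to the small deviation exponent. Resistance estimates are used to produce independence in a similar spirit in \cite{DLP}. For $a\in V$ and $r>0$, put
$$W_{a,r}(x)=rg+\eta(x)-\eta(a),\qquad x\in B(a,r/8),$$
and let $w(a,r)$ be the probability that $|W_{a,r}(x)|>28\p(x)$ for some $x\in B(a,r/8)$.

\begin{lemma}\label{pack}
Under the assumptions of a), let $(a_j,r_j)$ be a finite family such that $d(a_i,a_j)\ge\max(r_i,r_j)$ for $i\ne j$. Then $\sum_jw(a_j,r_j)\le26n$.
\end{lemma}

\begin{proof}
Write $Z=Z_\beta$, $Q=\EE+\|\cdot\|_\beta^2$ and $\xi=\E\|Z\|_\beta^2$. Thus $\xi$ is the trace of the form $\|\cdot\|_\beta^2$ with respect to $Q$. By the transportation inequality \cite{T2}, $Z$ can be coupled with a vector $Z'$, distributed as $Z$ given $|Z|\le\p$, so that $\E Q(Z-Z')\le2n$. Hence $\xi\le(\sqrt n+\sqrt{2n})^2\le6n$.

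Number the family so that $w_j=w(a_j,r_j)$ is nonincreasing, and put $A_j=B(a_j,r_j/8)$. Call $j$ {\it good} if the conditional covariance of $Z$ on $A_j$, given $Z$ on $\bigcup_{i<j}A_i$, is at least the covariance of $W_{a_j,r_j}/28$. Successive conditioning and Anderson's inequality give
\begin{equation}\label{good}
e^{-n}\le\prod_{j\ \rm good}(1-w_j).
\end{equation}
We claim that, for each $l$, at least $l/2-2\xi$ indices $j\le l$ are good. Abel summation will then give $\sum_{j\ \rm good}w_j\ge\frac12\sum_jw_j-2\xi$, and the lemma will follow from (\ref{good}).

Let $h_1,\dots,h_l$ be the harmonic functions attached to $S=\{a_1,\dots,a_l\}$. The sets $D_j=\{h_j>1/2\}$ are disjoint. Let $i\ne j$. By the maximum principle, $h_j$ is at most the potential equal to $1$ at $a_j$, to $0$ at $a_i$, and harmonic elsewhere. This potential has energy $d(a_i,a_j)^{-2}\le r_i^{-2}$. Therefore $h_j\le1/8$ on $A_i$, and $D_j$ does not meet $A_i$.

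Discard $j$ if some function $f_j$ supported in $D_j$ satisfies $\|f_j\|_\beta^2>2\EE(f_j)$. An edge meets at most two of the sets $D_j$. So every linear combination $f=\sum\lambda_jf_j$ of these functions satisfies
$$\EE(f)\le2\sum\lambda_j^2\EE(f_j)\le\|f\|_\beta^2,$$
that is $\|f\|_\beta^2\ge Q(f)/2$. Consequently at most $2\xi$ indices are discarded. Discard also those for which $\EE(h_j)>4/r_j^2$. By (\ref{foster}), there are at most $l/2$ of them.

Let $j$ be a remaining index. Then $h_j\ge3/4$ on $A_j$. The function $\chi=\min(1,(4h_j-2)_+)$ equals $1$ on $A_j$, is supported in $D_j$, and has energy at most $64/r_j^2$. Let $u$ be a function on $A_j$, and $\bar u$ its harmonic extension to $V$. The precision of $W_{a_j,r_j}$ is
$$q(u)=u(a_j)^2/r_j^2+\EE(\bar u),$$
and $b=\max|u|$ is at most $2r_jq(u)^{1/2}$. Put $f=\max(-b\chi,\min(\bar u,b\chi))$. Then $f=u$ on $A_j$, $f$ is supported in $D_j$, and
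$$Q(f)\le3\EE(f)\le3\big(\EE(\bar u)+b^2\EE(\chi)\big)\le771\,q(u)\le28^2q(u).$$
By (\ref{cond}), $j$ is good. This proves the claim.
\end{proof}

\begin{lemma}\label{radius}
There is a universal constant $L_1$ with the following property. Assume that $\mu(V)\ge1$ and $I_\mu>L_1\p$ on the support of $\mu$. Then for each $v$ in this support, there is $r>0$ such that $\mu(B(v,r))\le6w(v,r)$.
\end{lemma}

\begin{proof}
Let $\rho$ be the smallest radius with $\mu(B(v,\rho))\ge1$. It is positive, since $I_\mu(v)>0$. For $i\ge1$, put $r_i=8^{-i}\rho$ and $p_i=\log(e/\mu(B(v,r_i)))>1$. The sequence $p_i$ is bounded. Let $i$ be the first index with $p_{i+1}\le256p_i$, and write $r=r_i$, $p=p_i$. The numbers $r_k\sqrt{p_k}$ at least double at each step up to $k=i$, so that
\begin{equation}\label{top}
\int_{r/8}^\infty\Big(\log_+\frac1{\mu(B(v,s))}\Big)^{1/2}\dd s\le8\sum_{k=1}^{i+1}r_k\sqrt{p_k}\le32r\sqrt p .
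\end{equation}
Let $A$ be the part of the support lying in $B(v,r/8)$. Then $\mu(A)\ge e^{-256p}$. If $28\p(x)\le r\sqrt p$ for some $x\in A$, we have
$$w(v,r)\ge\P\{|g|>\sqrt p\}\ge e^{-p}/2\ge\mu(B(v,r))/6 .$$

Otherwise there is an integer $l\ge0$ such that, with $b=2^lr\sqrt p$, the set $A'=\{x\in A:b<28\p(x)\le2b\}$ satisfies $\mu(A')\ge2^{-l-1}\mu(A)$. Let $\nu=\mu(\cdot\,|A')$ and $x\in A'$. In the integral $I_\mu(x)$, use $\mu\ge\mu(A')\nu$ for radii $s\le r/4$. For $s>r/4$, use $B(x,s)\supset B(v,s-r/8)$ and (\ref{top}). We get
$$\frac{L_1}{28}\,b\le I_\mu(x)\le I_\nu(x)+\frac r4\sqrt{256p+l+1}+32r\sqrt p\le I_\nu(x)+37b .$$
If $L_1$ is large, (\ref{mmt}) gives $\E\max_{A'}W_{v,r}\ge5b$. The variance of this maximum is at most $\max_{A'}\E W_{v,r}^2\le2b^2$. So it exceeds $2b$ with probability at least $1/2$, and $w(v,r)\ge1/2\ge\mu(B(v,r))/2$.
\end{proof}

\begin{lemma}\label{chain}
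Assume that $\mu(V)\le n$ and that $I_\mu$ is finite. There is a map $x\mapsto x_0$ from $V$ to a set of at most $en$ vertices, and a partition of $V$ into at most $5n$ sets $V_j$ on which this map is constant, with the following property. For every centered Gaussian process $X$ with metric at most $d$,
$$\P\{\forall x,\ |X(x)-X(x_0)|\le32I_\mu(x)\}\ge e^{-n},\qquad \E\max_{x\in V_j}|X(x)-X(x_0)|\le L\max_VI_\mu .$$
\end{lemma}

\begin{proof}
For $k\ge0$, let $\rho_k(x)$ be the smallest radius with $\mu(B(x,\rho_k(x)))\ge e^{-16^k}$. Then $\sum_k4^k\rho_k(x)\le\frac43I_\mu(x)$. Select greedily, by increasing radius, a maximal disjoint family among the balls $B(x,\rho_k(x))$. The set $T_k$ of their centers satisfies $|T_k|\le ne^{16^k}$ and $d(x,T_k)\le2\rho_k(x)$. For $k$ large, $T_k=V$, and we put $x_k=x$. Going downwards, let $x_{k-1}$ be the point of $T_{k-1}$ nearest to $x_k$, ties being broken by a fixed order. Then
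$$d(x_k,x_{k-1})\le d(x,x_k)+2\rho_{k-1}(x),\qquad d(x,x_{k-1})\le2d(x,x_k)+2\rho_{k-1}(x).$$
The second inequality gives $\sum4^kd(x,x_k)\le4\sum4^k\rho_k(x)$, and the first one then gives
$$\sum_{k\ge1}4^kd(x_k,x_{k-1})\le16I_\mu(x).$$
There are at most $|T_k|$ links $(x_k,x_{k-1})$ of level $k$. Each of the conditions $|X(x_k)-X(x_{k-1})|\le2\cdot4^kd(x_k,x_{k-1})$ fails with probability at most $e^{-2\cdot16^k}$. The first assertion thus follows from the Khatri--\v Sid\'ak inequality.

Order $V$ lexicographically according to $(x_0,x_1,\dots)$. The fibers of each map $x\mapsto x_k$ are intervals. For every $k\ge1$, give the weight $e^{-2\cdot16^k}$ to the first point of each fiber of level $k$. The total weight is at most $n$, and no point receives more than $1$. We can therefore cut $V$ into at most $n+1$ intervals of weight at most $2$. Cut also at the ends of the fibers of level $0$. We obtain at most $5n$ intervals, and each of them uses at most $1+2e^{2\cdot16^k}$ links of level $k$. By the union bound, the maximum over these links and over $k$ of $|X(x_k)-X(x_{k-1})|/(4^kd(x_k,x_{k-1}))$ has expectation at most $L$. This gives the second assertion.
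\end{proof}

\begin{proof}[Proof of Theorem \ref{key}]
a) Let $\mu$ have mass $157n$, and suppose that $I_\mu>L_1\p$ on its support. Attach to each point of the support the radius given by Lemma \ref{radius}. Choose a point $a_1$ with the largest radius $r_1$, remove $B(a_1,r_1)$, and repeat. The resulting balls cover the support, and Lemma \ref{pack} applies to them. So $\mu(V)\le6\cdot26n$, a contradiction.

Thus every measure of mass $157n$ belongs to $C_v=\{\mu:I_\mu(v)\le L_1\p(v)\}$ for some $v$ in its support. By Fatou's lemma, the sets $C_v$ are closed in the simplex of these measures. The Knaster--Kuratowski--Mazurkiewicz lemma shows that they have a common point. (This step is a variant of Fernique's convexity argument, see \cite{T3}, \S3.3.)

b) In each fiber of $x\mapsto x_0$, choose a point $y$ minimizing $\p$. Put $\beta_0(y)=\p(y)^{-2}$ at these points, and $\beta_0=0$ elsewhere. If $\beta\ge\beta_0$, each event $|Z_\beta(y)|\le\p(y)$ has probability at least $1/2$. By the correlation inequality, these events and the one in Lemma \ref{chain} hold together with probability at least $e^{-Ln}$. They imply $|Z_\beta|\le65\p$.
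\end{proof}

For a constant barrier, put $M(\e)=\inf\{\mu(V):I_\mu\le\e\}$. Let $\mathcal N(r)$ be the least number of balls of radius $r$ covering $V$, and
$$\Gamma(\e)=M(\e)+\int_\e^\infty\big(\mathcal N(r)-1\big)\frac{{\rm d}r}r .$$

\begin{corollary}\label{sd}
a) For every $\e>0$, $\Gamma(L\e)\le L(1+\Phi(\e))$ and $\Phi(L\e)\le L\Gamma(\e)$.

b) If $d(x,y)\le\e$ whenever $c(x,y)>0$, then $\Phi(L\e)\le LM(\e)$.

c) If $o\in S$ and the mutual distances in $S$ exceed $r$, then
$$(|S|-1)\,\P\{|g|>2\e/r\}\le2\Phi(\e).$$
\end{corollary}

\begin{proof}
Let $S$ be as in c), and enumerate it starting with $o$. The conditional variance $\sigma_s^2$ of $\eta(s)$ given its predecessors is at least $1/\EE(h_s)$. By (\ref{foster}),
\begin{equation}\label{half}
\#\{s\in S\setminus\{o\}:\sigma_s\ge r/2\}\ge(|S|-1)/2 .
\end{equation}
Since $\P\{|\eta|\le\e\}\le\prod_{s\ne o}\P\{\sigma_s|g|\le\e\}$, assertion c) follows.

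Now choose $S_2\supset S_3\supset\dots\ni o$, where $S_k$ is a maximal set with mutual distances larger than $2^k\e$. Put $\Sigma=\sum_{k\ge2}(|S_k|-1)$. As $\mathcal N(2^k\e)\le|S_k|\le\mathcal N(2^{k-1}\e)$,
$$\int_{4\e}^\infty(\mathcal N(r)-1)\frac{{\rm d}r}r\le\Sigma\le2\int_\e^\infty(\mathcal N(r)-1)\frac{{\rm d}r}r .$$
Enumerate $S_2$ so that every $S_k$ is an initial segment. By (\ref{half}),
$$\Phi(\e)\ge\sum_{s\ne o}\log_+\frac{\sigma_s}\e\ge\log2\sum_{k\ge2}\#\{s\ne o:\sigma_s\ge2^{k-1}\e\}\ge\Sigma/3 .$$
For $\beta=\e^{-2}{\bf 1}_{\{o\}}$, the field $Z_\beta$ has the law of $\eta+\e g$. Theorem \ref{key} a) with $\p=2\e$ thus gives $M(L\e)\le L(1+\Phi(\e))$. This proves the first half of a).

Conversely, let $I_\mu\le\e$. Join each point of $S_k\setminus S_{k+1}$ to a point of $S_{k+1}$ within distance $2^{k+1}\e$, and require the increment of $\eta$ to be at most $2^{-k}\e$ in modulus. This has probability at least $e^{-L(k-1)}$, and $\sum_k(k-1)|S_k\setminus S_{k+1}|=\Sigma$. Join each point $x_0$ of Lemma \ref{chain} to a point of $S_2$ within distance $4\e$, and require the increment to be at most $4\e$. Together with the event of Lemma \ref{chain}, these conditions imply $|\eta|\le L\e$. By the correlation inequality,
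$$\Phi(L\e)\le L(\mu(V)+\Sigma),$$
which completes a).

For b), notice that $\mu(B(x,\e))\ge1/e$ for every $x$. Suppose $|S_k|\ge2$ and let $s\in S_k$. A path from $s$ to another point of $S_k$ contains, for each integer $0\le j<2^{k-3}$, a point whose distance to $s$ lies in $[4j\e,(4j+1)\e]$. The balls of radius $\e$ around these points are disjoint and contained in $B(s,2^{k-1}\e)$. The latter balls are disjoint as $s$ varies. So $|S_k|\le L2^{-k}\mu(V)$, and $\Sigma\le L\mu(V)$.
\end{proof}

\begin{remark}
For a constant $\lambda>0$, $\eta^{\lambda\p}$ has the law of $\eta^\p/\lambda$. By Corollary \ref{sd}, $J(t)$ is therefore equivalent, up to universal factors in $t$ and in the value, to $\inf\{\EE(\p)+\Gamma^\p(1):\p>0,\ \|\p\|_m^2\le t\}$. Thus Theorem \ref{th1} yields a deterministic formula for all $t>0$, at the price of using the tilted metrics.
\end{remark}

\section{A General Upper Bound}\label{upper}

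We prove here the first inequality in each of Theorems \ref{th1} and \ref{th2}. The function $\p$ will be the mean of a free field conditioned to be positive. Fix $\kappa>0$ and put
$$Z=Z_{\kappa m},\qquad\Lambda=-\log\E e^{-\kappa\tau},\qquad h=\Lambda+\tfrac12\log(1+\Lambda)+2 .$$

\begin{lemma}\label{wall}
We have $\P\{Z>0\}\ge e^{-h}$.
\end{lemma}

\begin{proof}
Let $G=(\Delta+\kappa m)^{-1}$ and $\psi=G(\cdot,o)/G(o,o)^{1/2}$. This function is excessive, and the function $\beta$ of Lemma \ref{tilt} is ${\bf 1}_{\{o\}}$. So $Z/\psi$ has the law of $\eta^\psi+g$. Moreover, with $F(a)=\P^\psi\{\ell_\tau(o)\le a\}$,
$$e^{-\Lambda}=\E^\psi e^{-\ell_\tau(o)}=\int_0^\infty F(a)e^{-a}\dd a .$$
By (\ref{zhai}), $F(a)\le\P\{\eta^\psi+\sqrt{2a}>0\}$. Integrating over $g=\sqrt{2a}$ and keeping only $a\le1+\Lambda$, we get
$$\P\{Z>0\}\ge\int_0^\infty F(a)\frac{e^{-a}}{2\sqrt{\pi a}}\dd a\ge\frac{e^{-\Lambda}-e^{-1-\Lambda}}{2\sqrt{\pi(1+\Lambda)}}\ge e^{-h}.$$
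\end{proof}

\begin{lemma}\label{leaf}
In any network and for any nonzero $\beta\ge0$,
$$\E e^{-\langle\beta,\ell_\tau\rangle}\le\frac{\beta(V)\,\TT(c)}{\det(\Delta+\beta)}.$$
\end{lemma}

\begin{proof}
Join a new vertex $\partial$ to each $x$ by the conductance $\beta(x)$. By (\ref{paths}), the left side is the probability that the walk on this network covers $V$ and returns to $o$ before hitting $\partial$. On that event, $\partial$ is a leaf of the tree formed by the edges of first entrance. By the Aldous--Broder theorem (\cite{LP}, \S4.4), the law of this tree is proportional to the product of its conductances. The trees in which $\partial$ is a leaf have total weight $\beta(V)\TT(c)$. All trees together have weight $\det(\Delta+\beta)$.
\end{proof}

\begin{proposition}\label{bary}
The function $\p=\E(Z\,|\,Z>0)$ satisfies
$$\EE_\kappa(\p)\le2h,\qquad\P\{|Z|\le\p\}\ge e^{-2h},\qquad\P\{|\eta^\p|\le1\}\ge e^{-2h-\Lambda/2}.$$
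\end{proposition}

\begin{proof}
Put $\alpha=(\Delta+\kappa m)\p$ and $k=\EE_\kappa(\p)$. Up to a positive factor, $\alpha(x)$ is the integral of $-\partial e^{-\EE_\kappa(z)/2}/\partial z(x)$ over the positive orthant. This equals the integral of $e^{-\EE_\kappa/2}$ over the face $z(x)=0$. So $\p$ is excessive.

Let $\gamma$ be the law of $Z$, and
$$f_1(z)={\bf 1}_{\{z>-\p\}}e^{-\langle\alpha,z\rangle},\qquad f_2(z)=f_1(-z).$$
The measure $e^{-k/2}f_1\gamma$ is the law of $Z-\p$ restricted to the event $Z>0$. It is centered, and its mass is at least $e^{-h}$. Since $f_1f_2={\bf 1}_{\{|z|<\p\}}$, inequality (\ref{nt}) gives
$$\P\{|Z|\le\p\}\ge e^{k-2h}.$$
The first two assertions follow.

By Lemma \ref{tilt}, $Z/\p$ has precision $\EE^\p+\|\cdot\|_\beta^2$, where $\beta=\alpha\p$ and $\beta(V)=k$. Bounding $e^{-\|u\|_\beta^2/2}$ by $1$ in its density, we obtain
$$\P\{|Z|\le\p\}\le\Big(\frac{\det(\Delta^\p+\beta)}{2\pi\,\TT(c^\p)}\Big)^{1/2}\int_{-1}^1\P\{|\eta^\p+a|\le1\}\dd a .$$
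Lemmas \ref{tilt} and \ref{leaf} show that $\det(\Delta^\p+\beta)/\TT(c^\p)\le ke^\Lambda$. By Anderson's inequality, the integral is at most $2\P\{|\eta^\p|\le1\}$. As $\sqrt k\le e^k$, the last assertion follows.
\end{proof}

Now let $n=H(t)$ and choose $\kappa=16n/(\delta^2t)$. Then $\Lambda\le\kappa t+n-1$, so that
$$h\le\kappa t+2n+\sqrt{\kappa t}\le(1+\delta)\kappa t .$$
Proposition \ref{bary} yields
\begin{equation}\label{conclusion}
\|\p\|_m^2\le2(1+\delta)t,\qquad\EE(\p)+\Phi^\p(1)\le L\delta^{-2}n .
\end{equation}
This is the first inequality of Theorem \ref{th1}. For $\delta=1$, we also have $\|\p\|_{\kappa m}^2\le Ln$ and $\P\{|Z_{\kappa m}|\le\p\}\ge e^{-Ln}$. Theorem \ref{key} a) provides $\mu$ with $\mu(V)\le Ln$ and $I_\mu\le L\p$. The pair $(\mu,L\p)$ proves the first inequality of Theorem \ref{th2}.

\section{A General Lower Bound}\label{lower}

The main step is the following statement, which will be applied to a tilted network.

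\begin{proposition}\label{core}
Let $n\ge1$ and $0<\delta\le1$, and assume that $\P\{|\eta|\le1\}\ge e^{-n}$. Then for every probability measure $\pi$ on $V$,
$$\P\Big\{\langle\pi,\ell_\tau\rangle\le\frac{1+\delta}2\Big\}\ge\exp\big(-e^{L/\delta^3}n\big).$$
\end{proposition}

We first cover most of $V$ by independent excursions, then cover the rest by a few additional ones, and finally join all of them into one trajectory. Sprinkling and Eulerian circuits were used for cover times by Ding \cite{D}, and a covering in two stages also appears in \cite{LS}. The point here is that every operation has a cost proportional to $n$, whatever the size of $V$.

It suffices to obtain the bound with $\frac12+15\delta$ in place of $(1+\delta)/2$. We put $\theta=\delta^3/L_2$, where $L_2$ is a large universal constant. The constants $L$ in Steps 1--3 below do not depend on $L_2$.

\begin{lemma}\label{gates}
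There are vertices $z_1=o,z_2,\dots,z_N$, not necessarily distinct, with $3n\le N\le e^{L/\theta}n$ and the following property. If $\beta=\theta^{-1}\sum_i{\bf 1}_{\{z_i\}}$ and $G=(\Delta+\beta)^{-1}$, then
$$\max_xG(x,x)\le2\theta,\qquad\max_xG\pi(x)\le9\theta/N .$$
\end{lemma}

\begin{proof}
Start with a maximal set containing $o$ whose mutual distances exceed $\sqrt\theta$. By Corollary \ref{sd} c), it has at most $e^{L/\theta}n$ points. Repeating $o$ if necessary, we get a list of length $N_0$ with $n\le N_0\le e^{L/\theta}n$. Every $x$ is within resistance $\theta$ of a point of the list, so $G(x,x)\le2\theta$. When the list is extended, all entries of $G$ decrease.

We add $2N_0$ points, choosing each time a point $x$ where the current function $u=G\pi$ is largest. By the formula for a rank one perturbation, $y=\langle\pi,G\pi\rangle$ then decreases by
$$\frac{u(x)^2}{\theta+G(x,x)}\ge\frac{(\max u)^2}{3\theta}\ge\frac{y^2}{3\theta}.$$
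So $1/y$ increases by at least $1/(3\theta)$, and $y\le3\theta/N_0$ after $N_0$ steps. At one of the next $N_0$ steps the decrease is at most $3\theta/N_0^2$, and then $\max u\le3\theta/N_0$. The lemma follows with $N=3N_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Attach to each $z_i$ a new vertex $s_i$, called a {\it gate}, by an edge of conductance $1/\theta$. Since the gates are leaves, erasing the visits to them turns the walk on the enlarged network into the original walk, with the same local times on $V$.

An {\it excursion} starts from a gate and follows the enlarged walk until the next visit to a gate. We record its path and the local time gained at each of its visits to $V$. Let $P_i$ be the law of the excursion from $s_i$, and $\nn=\theta^{-1}\sum_iP_i$. This measure has mass $N/\theta$. By the symmetry of the conductances, it is invariant under time reversal. Let $\Pi_a$ be a Poisson process of intensity $a\nn$, and $\ell(\Pi_a)$ the sum of the local times of its excursions.

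Let $Z=Z_\beta$, with $\beta$ as in Lemma \ref{gates}, be independent of $\Pi_a$. It is the free field of the network in which the gates are merged into one root. So (\ref{rk}) reads
\begin{equation}\label{rk2}
\ell(\Pi_a)+\tfrac12Z^2\ \hbox{ has the same law as }\ \tfrac12(Z+\sqrt{2a})^2 .
\end{equation}
We call $D=\langle\pi,\ell\rangle$ the {\it duration} of a path or of a family of paths. For the walk started at $x\in V$ and stopped at the gates, $\E_xD=G\pi(x)\le9\theta/N$. The Markov property then gives $\E_xD^j\le j!\,(9\theta/N)^j$ (Khas'minskii's lemma), whence
\begin{equation}\label{khas}
\max_x\E_xe^{2\lambda D}\le2,\qquad\hbox{where }\lambda=\frac N{36\theta}.
\end{equation}

\smallskip\noindent{\it Step 1: covering all but a set of small capacity.} For $U\subset V$, let $\capa(U)$ be the $\nn$-measure of the excursions which hit $U$. This is the effective conductance between $U$ and the merged gates. We claim that
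\begin{equation}\label{capa}
\P\{|Z|\ge\delta\hbox{ on }U\}\le e^{-\delta^2\capa(U)/2}.
\end{equation}
By network reduction, the precision of $Z$ on $U$ has the form
$$\sum_{\{x,y\}}\tilde c(x,y)\big(f(x)-f(y)\big)^2+\sum_x\tilde\beta(x)f(x)^2,$$
with nonnegative coefficients and $\tilde\beta(U)=\capa(U)$. Up to null sets, $f\mapsto f+\delta\,{\rm sign}f$ is a volume preserving bijection from $\R^U$ onto $\{|f|\ge\delta\}$. It decreases no $|f(x)-f(y)|$, and it increases each $f(x)^2$ by at least $\delta^2$. This proves (\ref{capa}).

As $\beta\ge\theta^{-1}{\bf 1}_{\{o\}}$, the covariance of $Z$ is at most that of $\eta+\sqrt\theta g$. Since $\sqrt\theta\le\delta$, we get $\P\{|Z|\le1+\delta\}\ge e^{-n}/2$. Also $\E\|Z\|_\pi^2\le2\theta$, so $\P\{\|Z\|_\pi\le2\delta\}\ge1/2$. By the correlation inequality, both events hold with probability at least $e^{-n}/4$. With $\sqrt{2a}=1+2\delta$, they imply
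$$Z+\sqrt{2a}\ge\delta,\qquad\|Z+\sqrt{2a}\|_\pi\le1+4\delta .$$
Let $U$ be the set of vertices missed by $\Pi_a$. By (\ref{rk2}), with probability at least $e^{-n}/4$ we have $D(\Pi_a)\le\frac12(1+4\delta)^2$ and $|Z|\ge\delta$ on $U$. Since $Z$ is independent of $U$, (\ref{capa}) gives
\begin{equation}\label{step1}
\P\big\{D(\Pi_a)\le\tfrac12+12\delta,\ \capa(U)\le8n/\delta^2\big\}\ge\tfrac14e^{-n}-e^{-4n}\ge\tfrac18e^{-n}.
\end{equation}

\smallskip\noindent{\it Step 2: covering the remaining set.} By Corollary \ref{sd}, $M(L)\le Ln$. As the variances of $Z$ are at most $2$, Lemma \ref{chain} provides a partition of $V$ into at most $Ln$ sets $V_j$ with $\E\max_{V_j}|Z|\le L$. Let $a_0=2b^2$. If $\Pi_{a_0}$ misses a point of $V_j$, then either $\max_{V_j}|Z|\ge b$, or $\ell(\Pi_{a_0})+Z^2/2<b^2/2$ somewhere in $V_j$. By (\ref{rk2}), this has probability at most $2\P\{\max_{V_j}|Z|\ge b\}$. We fix a universal $b$ making this at most $1/2$. Covering $V_j$ is an increasing event, so the Harris inequality (\cite{LaP}, Theorem 20.4) gives
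$$\P\{\Pi_{a_0}\hbox{ covers }V\}\ge e^{-Ln}.$$

Condition on $\Pi_a$ in the event (\ref{step1}). Let $\Pi'$ consist of those excursions of an independent process $\Pi_{a_0}$ which hit $U$. It covers $U$ with probability at least $e^{-Ln}$. For an excursion hitting $U$, we have $D\le D^++D^-$, where $D^+$ is the duration after the first entrance in $U$, and $D^-$ the duration before the last exit from $U$. Time reversal exchanges $D^+$ and $D^-$. By the Cauchy--Schwarz inequality, the strong Markov property and (\ref{khas}),
$$\int_{\{{\rm hit}\ U\}}e^{\lambda D}\dd\nn\le\int_{\{{\rm hit}\ U\}}e^{2\lambda D^+}\dd\nn\le2\capa(U).$$
The exponential formula for Poisson processes then gives
$$\P\{D(\Pi')>\delta\}\le\exp\Big(\frac{8a_0n}{\delta^2}-\frac{\delta N}{36\theta}\Big).$$
If $L_2$ is large, this is less than half of our lower bound for the probability of covering $U$. Consequently, with probability at least $e^{-Ln}$, the superposition of $\Pi_a$ and $\Pi_{a_0}$ contains a family of duration at most $\frac12+13\delta$ which covers $V$.

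\smallskip\noindent{\it Step 3: connecting the gates.} We regard an excursion as an edge between its endpoints. The reduced network on the gates has conductances $\tilde c(s_i,s_j)=\theta^{-1}P_i\{\hbox{end at }s_j\}$. Its free field, rooted at $s_1$, is $\eta(z_i)+\sqrt\theta(g_i-g_1)$. This field is bounded by $3$ with probability at least $e^{-n}2^{-N}$, and its density is at most $\TT(\tilde c)^{1/2}$. Hence $\TT(\tilde c)\ge e^{-LN}$.

Take independent excursions with laws $P_2,\dots,P_N$. They form a spanning tree of the gates with probability
$$\theta^{N-1}\TT(\tilde c)\ge(\theta/L)^N .$$
By (\ref{khas}), their total duration exceeds $\delta$ with probability at most $(2e^{-\delta/(18\theta)})^N$. Since $\delta/\theta\ge\theta^{-2/3}$, this is less than half of the previous bound if $L_2$ is large. The process $\Pi_1$ has an excursion from every gate with probability at least $2^{-N}$. So, with probability at least $(\theta/L)^N$, it contains a spanning tree of duration at most $\delta$.

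\smallskip\noindent{\it Step 4: forming one trajectory.} Superpose $\Pi_a$, $\Pi_{a_0}$ and two copies of $\Pi_1$, all independent. We get a process $\Pi_{a_1}$ with $a_1\le L$. With probability at least $e^{-LN/\theta}$, it contains the family of Step 2 and two trees as in Step 3, these three being disjoint. Take the union of the family and the first tree. It has an even number of gates of odd degree, so adding a suitable subset of the second tree makes all degrees even. We obtain a family $F$ which covers $V$, has duration at most $\frac12+15\delta$, and is a connected multigraph on all the gates with even degrees. Fix an Eulerian circuit of $F$ starting from $s_1$.

The number of points of $\Pi_{a_1}$ is Poisson with mean $a_1N/\theta$. Taking for $k$ a large universal multiple of $N/\theta$, we may assume that this number is at most $k$, and lose at most half of the probability.

Now delete each excursion with probability $1/2$, and reverse each remaining one with probability $1/2$. The result is a Poisson process of intensity $a_1\nn/2$. With conditional probability at least $4^{-k}$, it is exactly $F$, oriented along the circuit. Next arrange in uniformly random order the $\nu_i$ excursions leaving $s_i$, for each $i$. With conditional probability at least $\prod_i\nu_i^{-1}\ge2^{-k}$, the last one in each list is the one by which the circuit leaves that gate for the last time. For $i\ge2$, these last exits form a tree directed towards $s_1$. By the theorem of van Aardenne-Ehrenfest and de Bruijn \cite{AB}, if we start from $s_1$ and always take the first unused excursion at the current gate, we then use all of $F$ and end at $s_1$.

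Complete each list by independent excursions of law $P_i$. Unconditionally, the lists are now independent i.i.d. sequences. The rule just described therefore produces the walk on the enlarged network. With probability at least $e^{-LN/\theta}8^{-k}/2$, this walk covers $V$ and returns to $s_1$, through $z_1=o$, within duration $\frac12+15\delta$. We erase the visits to the gates. Since $N\le e^{L/\theta}n$, the proposition is proved.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th1}]
Let $\p>0$ satisfy $\|\p\|_m^2\le2t$, and put $n=1+\EE(\p)+\Phi^\p(1)$. Let $C=e^{L/\delta^3}$ be the constant of Proposition \ref{core}, and choose $\kappa$ so that $\delta\kappa t=(C+2)n$. Let $\psi\ge\p$ be the excessive majorant of Lemma \ref{tilt} b), and $\beta$ the function attached to it in Lemma \ref{tilt} a). Then $\beta(V)\le n+2\kappa t$. As $c^\psi\ge c^\p$, Anderson's inequality gives $\Phi^\psi(1)\le n$. We apply Proposition \ref{core} to the network $c^\psi$ with $\pi=\beta/\beta(V)$, and get
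$$\E e^{-\kappa\tau}=\E^\psi e^{-\langle\beta,\ell_\tau\rangle}\ge e^{-(1+\delta)\kappa t-(C+1)n}=e^ne^{-(1+2\delta)\kappa t}.$$
Therefore
$$\P\{\tau\le(1+2\delta)t\}\ge\E e^{-\kappa\tau}-e^{-(1+2\delta)\kappa t}\ge e^{-3\kappa t}.$$
It remains to replace $\delta$ by $\delta/2$ and to take the infimum over $\p$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th2}]
Let $\p\ge I_\mu$ and $\|\p\|_m^2\le t$. Put $n=\mu(V)+\EE(\p)$ and $\kappa=n/t$. Since $t\ge m(V)/c_*$, we have $\|\p+c_*^{-1/2}\|_m^2\le4t$. Hence there is an excessive $\psi\ge\p+c_*^{-1/2}$ with $\EE_\kappa(\psi)\le5n$. By Theorem \ref{key} b), there is $\beta_0$ such that
$$\|\psi\|_{\beta_0}^2\le Ln,\qquad\P\{|Z_{\kappa m+\beta_0}|\le L\psi\}\ge e^{-Ln}.$$
By Lemma \ref{tilt}, $Z_{\kappa m+\beta_0}/\psi$ has precision $\EE^\psi+\|\cdot\|_{\beta'}^2$, where $\beta'\ge0$ and $\beta'(V)=\EE_\kappa(\psi)+\|\psi\|_{\beta_0}^2\le Ln$. We apply Theorem \ref{key} a) to the network $c^\psi$ and a constant barrier. It gives $M^\psi(L)\le Ln$.

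Every nonzero conductance of $c^\psi$ is at least $1$, so $d^\psi\le1$ along edges. Corollary \ref{sd} b) now gives $\Phi^\psi(L_3)\le Ln$ for a universal $L_3$, that is $\Phi^{L_3\psi}(1)\le Ln$. As $\EE(\psi)\le5n$ and $\|\psi\|_m^2\le5t$, the function $L_3\psi$ shows that $J(Lt)\le Ln$. We conclude by Theorem \ref{th1} with $\delta=1$.
\end{proof}

\section{Transitive Chains and Fractal Graphs}\label{ex}

Call a chain {\it transitive} if the permutations of $V$ preserving $c$ and $m$ act transitively. In this case no tilting is needed, and the two small deviation problems are equivalent.

\begin{corollary}
Put $\e(t)=(2t/m(V))^{1/2}$. For every transitive chain, every $t>0$ and every $0<\delta\le1$,
$$1+\Phi\big(\e((1+\delta)t)\big)\le L\delta^{-2}H(t),\qquad H\big((1+\delta)t\big)\le e^{L/\delta^3}\big(1+\Phi(\e(t))\big).$$
The second inequality holds without transitivity.
\end{corollary}

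\begin{proof}
If $\p$ is a constant $\e$, then $\EE(\p)=0$ and $\Phi^\p(1)=\Phi(\e)$. So $J(t)\le1+\Phi(\e(t))$, which gives the second inequality. For a transitive chain, the function $\p$ of Proposition \ref{bary} is constant by symmetry. The first inequality then follows from (\ref{conclusion}).
\end{proof}

Consider in particular transitive chains with $|V_j|\to\infty$, and times $t_j$. If one of the quantities $H(ut_j)$ and $1+\Phi(\e(ut_j))$ equals $|V_j|^{f(u)+o(1)}$ for all $u$ in an open interval, with $f$ continuous, then so does the other. The factor $1+\delta$ in Theorem \ref{th1} is what makes this transfer of exponents possible.

Our last result gives the exact order of the exponent for graphs whose volume grows polynomially in the resistance metric.

\begin{corollary}
Consider simple random walk on a connected graph $(V,E)$, with $m=\deg$. Assume that, for some $\alpha>0$ and $C\ge1$, and for all $x\in V$ and $r\ge1$,
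$$C^{-1}\min\big(r^\alpha,m(V)\big)\le m\{y:d(x,y)^2\le r\}\le Cr^\alpha .$$
Then for all $t\ge L|E|$,
$$\frac1{C'}\Big(1+\frac{|E|^{1+\alpha}}{t^\alpha}\Big)\le1-\log\P\{\tau\le t\}\le C'\Big(1+\frac{|E|^{1+\alpha}}{t^\alpha}\Big),$$
where $C'$ depends only on $\alpha$ and $C$.
\end{corollary}

\begin{proof}
By Theorem \ref{th2}, it suffices to prove the same bounds for $K(t)$ when $t\ge m(V)$. The lower volume bound also holds for $r<1$, because $m\ge1$. Given $\e>0$, put $\mu=Cm/\min(\e^{2\alpha},m(V))$. Then $\mu(B(x,r))\ge\min(1,(r/\e)^{2\alpha})$, and so $I_\mu\le\e\sqrt{2\alpha}$. Taking $\p=\e\sqrt{2\alpha}=(t/m(V))^{1/2}$ gives the upper bound.

Conversely, let $\p\ge I_\mu$ and $\|\p\|_m^2\le t$, and put $\e^2=2t/m(V)$. The set $\{\p\le\e\}$ has $m$-measure at least $m(V)/2$, and $\mu(B(x,\e))\ge1/e$ for each $x$ in this set. Therefore
$$\frac{m(V)}{2e}\le\sum_xm(x)\mu(B(x,\e))=\sum_y\mu(y)m(B(y,\e))\le C\e^{2\alpha}\mu(V).$$
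Together with $\mu(V)\ge1$, this gives the lower bound.
\end{proof}

For paths, $\alpha=1$ and we find the familiar exponent $|E|^2/t$. The graphs of the Sierpi\'nski gasket satisfy the assumption with $\alpha=\log3/\log(5/3)$.

\end{document}
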